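# Branch-and-Cut Trees for Random Knapsack Problems with Nonlinear Profits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study knapsack instances with uniform random weights, a uniform random capacity, and profits given by a nonlinear analytic function $f$ of the weight, positive except that $f(0)=0$. Let $q$ be the number of times the ray through the break item crosses the graph of $f$. With probability close to 1, branching on variables requires $2^{\Omega(n^{1/(q+1)})}$ nodes, even with all simple lifted cover inequalities. If $q\le2$, or if $f$ is a generic polynomial, branch-and-bound without cuts attains this order. For every such $f$, branching on cardinalities gives a tree of polynomial size with probability close to 1. If $f$ is increasing and strictly concave, a single rounding cut gives a tree of linear size.

The average-case behavior of branch-and-bound on the knapsack problem is understood at two extremes. When profits equal weights, Chvátal [3] proved that random instances require exponentially many nodes, and Hunsaker and Tovey [5] proved that this persists when all simple lifted cover inequalities are added. When profits and weights are independent and uniform, Dey, Dubey, and Molinaro [4] proved that polynomially many nodes suffice, with no cuts.

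Hunsaker and Tovey asked whether their result reflects branch-and-cut in general or only Chvátal's instances. The independent case says little about this, since it leaves cuts little to do. There are constructed instances on which cuts or more general branching help exponentially [6, 1, 14]. One would like to know what happens on random instances that are hard for plain branch-and-bound.

Natural candidates are instances whose items lie on a curve. Pisinger [12] proposed such instances as hard test problems, and he observed earlier [11] that the core of a random instance can be degenerate. In this paper we treat all nonlinear analytic profit curves through the origin. We show that the size of the tree is governed by Diophantine approximation of the points where a certain ray crosses the curve. Each of the orders $2^{\Theta(n^{1/2})}, 2^{\Theta(n^{1/3})}, 2^{\Theta(n^{1/4})},\dots$ occurs, with or without simple lifted covers. We then show that this hardness can always be removed by branching on cardinalities, a device related to those in [9, 14].

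## 1 Statement of the results

Call $f$ *admissible* if it is real analytic on a neighborhood of $[0,1]$, $f(0)=0$, $f>0$ on $(0,1]$, and $f$ is not linear. Our instances are

$$\max\ \sum_{i=1}^n f(a_i)x_i\qquad \text{s.t.}\quad \sum_{i=1}^n a_ix_i\le r,\qquad x\in\{0,1\}^n. \tag{1}$$

Here $r=\beta\sum_i a_i$, and the real numbers $a_1,\dots,a_n,\beta$ are independent and uniform on $[0,1]$.

A tree *solves* (1) if the LP at each leaf is infeasible or has value at most the integer optimum. *Branching on cardinalities* uses disjunctions $\sum_{i\in I}x_i\le k$ or $\sum_{i\in I}x_i\ge k+1$, where $I$ consists of the items whose weights lie in some interval. Branching on variables is the case $|I|=1$. *Best-bound search* always processes an open node of largest LP value, and may branch on any fractional variable.

For linear profits the following is known.

**Theorem 1 (Hunsaker and Tovey)** *Let the weights be independent uniform integers in $[1,10^{n/2}]$, let profits equal weights, and let $r=\lfloor\frac12\sum a_i\rfloor$. With probability tending to 1, branching on variables needs $2^{n/30}$ nodes or more, even when every simple lifted cover inequality is present.*

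Recall that a minimal cover is a minimal set $C$ of items whose weight exceeds $r$. A simple lifted cover inequality is a valid inequality $\sum_{i\in C}x_i+\sum_{i\notin C}\alpha_ix_i\le|C|-1$, with nonnegative integers $\alpha_i$ obtained by sequential lifting. We allow a further class of cuts.

**Definition 2** *A $K$-cut at a node is an inequality $\pi x\le\pi_0$, with $\pi$ integral and $|\pi_i|\le K$, that holds for every feasible 0-1 point obeying the branching constraints of that node.*

Put $g(w)=f(w)/w$, a nonconstant analytic function. The LP relaxation packs items in decreasing order of $g(a_i)$. The first item that does not fit is the *break item*. Let $z$ be its weight and let $\lambda=g(z)$. The solutions $z_1,\dots,z_q\in(0,1)$ of $f(w)=\lambda w$ are the *crossing points*. One of them is $z$, so $q\ge1$.

Except at finitely many values of $z$, the crossing points are locally analytic functions of $z$. Let $q'\le q$ be the dimension of the real linear span of these functions.

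**Theorem 3** *Let $f$ be admissible, and fix $K\ge1$ and $\varepsilon>0$. There are $c,C>0$ such that, for large $n$, the following hold with probability at least $1-\varepsilon$.*

*(a) Every tree that solves (1) by branching on variables has at least $2^{c\,n^{1/(q+1)}}$ nodes, even if all simple lifted cover inequalities and all $K$-cuts are present at every node.*

*(b) Best-bound search without cuts creates at most $2^{C\,n^{1/(q'+1)}}$ nodes.*

*Moreover, $q'=q$ whenever $q\le2$. Also $q'=q$ whenever $g$ is a polynomial whose complex critical points are simple and have distinct critical values.*

The last condition holds for a generic polynomial. Every value of $q$ occurs with probability bounded away from 0 for some such $g$. To see this, take a generic polynomial of degree $q$ with $q$ roots in $(0,1)$ and add a constant to make it positive.

**Theorem 4** *Let $f$ be admissible and let $\varepsilon>0$. There is a $C$ such that, for large $n$, with probability at least $1-\varepsilon$, (1) is solved by a tree with at most $n^C$ nodes that branches on cardinalities and uses no cuts.*

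**Theorem 5** *Let $f$ be admissible, increasing, and strictly concave, and let $\varepsilon>0$. Put $e=\sum_{a_i\le z}a_i-r$. The inequality*

$$\sum_{a_i\le z}\min(a_i,e)(1-x_i)\ \ge\ e\Big(1+\sum_{a_i>z}x_i\Big) \tag{2}$$

*is valid. There is a $C$ such that, for large $n$, with probability at least $1-\varepsilon$, best-bound search with this one cut creates at most $Cn$ nodes.*

In Theorem 5 we have $q=1$. Thus all simple lifted covers together leave $2^{\Theta(\sqrt n)}$ nodes, while (2) alone leaves $O(n)$. The inequality itself is not new: it is implied by a mixed integer rounding inequality [10].

Section 2 lists four properties of an instance, and Section 3 shows that they hold with probability close to 1. Sections 4, 5, and 6 prove Theorems 3, 4, and 5. Section 7 concludes.

## 2 Four properties of the instances

Call $z$ *regular* if $\lambda=g(z)$ differs from $g(0)$, from $g(1)$, and from every $g(w)$ with $w\in[0,1]$ and $g'(w)f''(w)=0$. Only finitely many $z$ are not regular, and we ignore them.

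Put $\rho(w)=f(w)-\lambda w$ and $Z=\{0,z_1,\dots,z_q\}$. The zeros of $\rho$ in $[0,1]$ are the points of $Z$, and they are simple. Hence $\rho$ changes sign at each crossing point, and for positive constants $c,C$,

$$c\,\mathrm{dist}(w,Z)\le|\rho(w)|\le C\,\mathrm{dist}(w,Z)\qquad(0\le w\le1). \tag{3}$$

Let $x^0$ be the 0-1 point that selects the items with $\rho(a_i)>0$. Its slack is $s=r-ax^0\in[0,z)$. To *flip* an item is to change its value from the one it has in a reference point, for now $x^0$. The objective value of any $x\in[0,1]^n$ equals the LP optimum minus the *loss*

$$L(x)=\sum_i|\rho(a_i)|\,|x_i-x^0_i|+\lambda(r-ax). \tag{4}$$

The integrality gap $\Gamma$ is the least loss of a feasible 0-1 point. Note that $\Gamma\le L(x^0)\le\lambda$.

Let $p\ge2$ be the order of vanishing of $f(w)-f'(0)w$ at 0. For a large constant $\Lambda$ depending on $p$, put

$$\Delta=1/\lceil n/(\Lambda\log n)\rceil,\qquad \theta=n\Delta^2,\qquad \xi=n^{-p-1}.$$

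Thus $\Delta$ has order $\log n/n$ and $\theta$ has order $\log^2n/n$. A *cell* is an interval $[j\Delta,(j+1)\Delta]\subseteq[0,1]$ with $j$ an integer. Given constants $\gamma,A>0$, the properties are these.

1. Every subinterval of $[0,1]$ of length $\ell\ge\Delta/20$ contains between $n\ell/2$ and $2n\ell$ weights.

2. Every cell contains $\lfloor n\Delta/5\rfloor$ disjoint pairs of items such that the sums formed by choosing one weight from each pair meet every subinterval of length $\xi$ of some interval of length $\Delta/2$. We call these pairs the *tuner* of the cell.

3. $\Gamma\ge\gamma J^2/n$, where $J=n^{1/(q+1)}$.

4. $\Gamma\le A{J'}^2/n$, where $J'=n^{1/(q'+1)}$.

Properties 3 and 4 explain the exponent. Flipping about $J$ items near each crossing point costs about $J^2/n$. It produces about $J^{q-1}$ essentially different changes of weight in a bounded range, so the slack can be filled to within about $J^{1-q}$. The two losses balance when $J^{q+1}=n$.

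## 3 The properties hold with probability close to 1

We first separate the break item from the others. Let $\Pr_z$ denote the model in which $a_1=z$, the other weights are independent and uniform, $s$ is independent and uniform on $[0,z)$, and $r=s+\sum_{g(a_i)>g(z)}a_i$.

**Lemma 6** *For every event $E$ that does not depend on the labeling of the items,*
$$\Pr(E)\le o(1)+4\int_0^1\Pr\nolimits_z(E)\,dz .$$

**Proof:** Given the weights, item $i$ is the break item with probability $a_i/\sum_ja_j$, and the slack is then uniform on $[0,a_i)$. This probability is at most $4/n$ unless $\sum_ja_j<n/4$, an event of probability $o(1)$. Sum over $i$ and use symmetry. ■

From now on constants, including thresholds on $n$, may depend on $f$ and $z$. The dependence on $z$ is harmless. Each such constant can be chosen uniformly outside a set of $z$ of arbitrarily small measure, and by Lemma 6 that set has small probability.

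**Lemma 7** *No ratio $z_j/z_k$ with $j\ne k$ is constant on an interval of values of $z$. The two assertions about $q'=q$ in Theorem 3 hold.*

**Proof:** Suppose $z_j=\kappa z_k$ on an interval, with $\kappa<1$. Then $g(\kappa w)=g(w)$ on an interval, and hence on $[0,1]$. Iterating gives $g(w)=g(0)$ for all $w$, a contradiction. In particular, $q'=q$ when $q\le2$.

For a polynomial $g$ as in Theorem 3, the monodromy group of the complex roots of $g(w)=\lambda$ is transitive and generated by transpositions. It is therefore the full symmetric group [13, Section 4.4]. Write a linear relation among the crossing points as $\sum\kappa_jz_j=0$, summed over all the complex roots. Applying a transposition and subtracting gives $(\kappa_j-\kappa_k)(z_j-z_k)=0$, so all $\kappa_j$ are equal. A nontrivial relation would then say that all the roots are crossing points and that their sum is 0. This is impossible because crossing points are positive. ■

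**Lemma 8** *If $\Lambda$ is large enough, Properties 1 and 2 hold with probability tending to 1.*

**Proof:** Divide $[0,1]$ into intervals of length $\Delta/200$. By the Chernoff bound, with probability tending to 1 each contains between $0.9$ and $1.1$ times its expected number of weights. This implies Property 1.

For Property 2 we use an argument of Lueker [8]. Condition on which items fall in a given cell, and pair up $2\lfloor n\Delta/5\rfloor$ of them. The differences $X_1,X_2,\dots$ within the pairs are independent, with density at least $1/(2\Delta)$ on $[-\Delta/2,\Delta/2]$. Let $U_t$ be the set of points of $I=[-\Delta/4,\Delta/4]$ within $\xi/4$ of a subset sum of $X_1,\dots,X_t$. Put $v_t=|U_t|/|I|$, so that $v_0\ge\xi$.

Each point of $I\setminus U_t$ lies in $U_t+X_{t+1}$ with probability at least $v_t/4$. The fraction of $I$ gained in this way is at most $\mu=\min(v_t,1-v_t)$, and its expectation is at least $\mu/8$. So it is at least $\mu/16$ with conditional probability at least $1/16$.

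After $O(\log(1/\xi))$ such successes, $|I\setminus U_t|<\xi/2$. Every subinterval of $I$ of length $\xi$ then contains a subset sum. For large $\Lambda$, the Chernoff bound shows that this fails with probability at most $n^{-2}$. There are at most $n$ cells. ■

**Lemma 9** *Under $\Pr_z$, for $\gamma\le1$, the probability that Property 1 holds and Property 3 fails is $O(\gamma)$.*

**Proof:** Suppose a feasible 0-1 point $x$ has loss less than $\gamma J^2/n$, and let $F$ be its set of flips. By (3) and (4), both $\sum_{i\in F}\mathrm{dist}(a_i,Z)$ and $r-ax$ are $O(\gamma J^2/n)$. Only $O(J)$ items lie within $J/n$ of $Z$, and only $O(J)$ members of $F$ can lie farther away. So $|F|=O(J)$.

Replacing each flipped weight by the nearest point of $Z$ gives integers $j_k=O(J)$ with
$$\Big|s-\sum_{k=1}^q j_kz_k\Big|=O(\gamma J^2/n).$$
Since $J^2/n\le1$, the sum must be bounded. Each choice of $j_2,\dots,j_q$ therefore allows $O(1)$ values of $j_1$. Thus $s$ lies in a fixed set of measure $O(J^{q-1}\cdot\gamma J^2/n)=O(\gamma)$. ■

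For Property 4 the sums $\sum j_kz_k$ must be evenly spread. This follows from a theorem of Kleinbock and Margulis. We state the case of [7, Proposition 2.3] that we need.

**Theorem 10 (Kleinbock and Margulis)** *Let $1,y_2,\dots,y_d$ be linearly independent real analytic functions near a point $z^*$. There are an interval around $z^*$ and constants $D,\alpha>0$ such that the following holds for all $T\ge1$ and all sufficiently small $\delta>0$, uniformly in $T$. The set of $z$ in the interval for which the lattice*
$$\Big\{\Big(T^{d-1}\big(j_1+\textstyle\sum_{k\ge2}j_ky_k(z)\big),\ j_2/T,\ \dots,\ j_d/T\Big):j\in\mathbb Z^d\Big\}$$
*has a nonzero vector of maximum norm less than $\delta$ has measure at most $D\delta^\alpha$.*

**Theorem 11** *For every $\varepsilon>0$ there are $\gamma,A>0$ such that, for large $n$, Properties 1–4 hold with probability at least $1-\varepsilon$.*

**Proof:** By Lemmas 6, 8, and 9, only Property 4 remains. Locally in $z$, number the crossing points so that $z_1,\dots,z_{q'}$ are independent functions. Apply Theorem 10 with $d=q'$, $y_k=z_k/z_1$, and $T=J'$. (If $q'=1$, the lattice is just $\mathbb Z$.) Finitely many of the resulting intervals cover all $z$ outside a set of small measure. So there is a $\delta>0$ such that, for each $n$, the lattice has no nonzero vector shorter than $\delta$, except on a set of $z$ of small measure.

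The lattice has determinant 1. By Minkowski's second theorem, its covering radius is then at most a constant $A_0$. Note that ${J'}^{1-q'}={J'}^2/n$. Hence for every $u$ with $|u|\le J'$ there are integers $j_k$ with
$$\Big|\sum_{k\le q'}j_kz_k-u\Big|\le A_0{J'}^2/n,\qquad |j_k|\le A_1J',$$
where $A_1$ is a constant. Choose $u=s-(A_0+2qA_1^2){J'}^2/n$.

By Property 1, each side of $z_k$ has at least $A_1J'$ items within distance $2A_1J'/n$. The point $x^0$ selects the items on one side and omits those on the other. Add $j_k$ of them if $j_k>0$, and remove $-j_k$ of them otherwise. The weight changes by $\sum j_kz_k$, up to an error of $2qA_1^2{J'}^2/n$. The new point is therefore feasible, and both terms of (4) are $O({J'}^2/n)$. ■

## 4 The crossing points determine the size of the tree

Section 4.1 proves the upper bound in Theorem 3. Section 4.2 constructs fractional points that satisfy all $K$-cuts, and Section 4.3 uses them to prove the lower bound.

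### 4.1 A small gap gives a small tree

The first lemma is essentially from [4]. The second is the usual exponential moment count, used for the same purpose in [2].

**Lemma 12** *Consider a tree that branches on variables, and a reference 0-1 point. If the set of flips fixed at each internal node belongs to a family of $N$ sets, the tree has at most $2nN+1$ nodes.*

**Proof:** Two nodes in different subtrees of a common ancestor disagree on its branching variable. So internal nodes with the same set of flips lie on one path, and there are at most $n$ of them. ■

**Lemma 13** *Assume Property 1. If $Y\subset[0,1]$ has bounded size and $G\ge\theta$, then at most $\exp(O(\sqrt{nG}))$ sets $F$ satisfy $\sum_{i\in F}\mathrm{dist}(a_i,Y)\le G$.*

**Proof:** For any $\ell>0$, the number of such sets is at most
$$e^{G/\ell}\prod_i\big(1+e^{-\mathrm{dist}(a_i,Y)/\ell}\big). \tag{5}$$
Take $\ell=\sqrt{G/n}\ge\Delta$. By Property 1, the product is $\exp(O(n\ell))$. ■

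**Proof of Theorem 3(b):** Best-bound search never branches at a node whose LP value is below the integer optimum [4, Lemma 1]. By (3) and (4), the flips fixed at an internal node therefore have total distance $O(\Gamma)$ from $Z$. Apply Property 4 and Lemmas 12 and 13. ■

### 4.2 Cuts with small coefficients miss a fractional point

As in [5], we first bound the lifted coefficients and then exhibit a point that satisfies all the cuts at once.

**Lemma 14** *Fix $\tau>0$. If $r\ge2\tau n$ and $n$ is large, every simple lifted cover inequality is a $\lceil1/\tau\rceil$-cut.*

**Proof:** A minimal cover $C$ contains at least $\tau n$ items of weight at least $\tau$. Removing one item makes $C$ feasible. Removing $\lceil1/\tau\rceil$ more, each of weight at least $\tau$, makes room for any item $j\notin C$. Validity at this point gives $\alpha_j\le\lceil1/\tau\rceil$. ■

The hypothesis fails with probability at most $8\tau+o(1)$. After increasing $K$, it is thus enough to consider $K$-cuts.

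A *switch* is a nonzero vector $u\in\{0,\pm1\}^n$ such that $x^0+u$ is a 0-1 point.

**Lemma 15** *Let $K,H,P,m$ be positive integers, let $\eta>0$, and put $M=4KH$. Suppose there are switches $u_h$ with disjoint supports, of three kinds:*

- *at least $(m+2)H+m$ that add one item of weight at least $1/H$;*
- *at least $(m+2)H+m$ that remove one item of weight at least $1/H$;*
- *at least $m+4(KP+1)/\eta$ "fine" switches, each involving at most $P$ items and satisfying $\eta\le-au_h\le1/M$.*

*Suppose also that $L(x)<\Gamma$ for every point $x=x^0+\sum t_hu_h$ with $0\le t_h\le1$, $ax=r$, and $\sum_{\text{fine}}t_h\le m+M$. Then every tree that solves (1) by branching on variables, with all $K$-cuts, has at least $2^m$ nodes.*

**Proof:** Call a node *consistent* if some point $x^0+\sum t_hu_h$ with $t_h\in\{0,1\}$ obeys its branching constraints. A switch is *fixed* there if one of its variables is fixed. We show that a consistent node with at most $m$ fixed switches is not a leaf. This suffices. Branching on a variable of an unfixed switch gives two consistent children, and any other branching gives one, with no new fixed switch.

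Give the fixed switches their values and set the other $t_h$ to 0. The weight is then within $m+1$ of $r$. Now apply all unfixed removals, undo them one at a time, and then apply the unfixed additions one at a time. The weight rises from at most $r$ to at least $r+1$, in steps between $1/H$ and 1.

Let $y'$ be the last feasible point in this sequence, and let $y$ be the first point of weight at least $r+1$. Then $ay<r+2$, and $y$ and $y'$ differ in at most $H+1$ coordinates.

Let $u_1,\dots,u_N$ be the unfixed fine switches. Then $N\eta\ge4(KP+1)$, and so $N\ge M$. Put
$$\hat y=y+\frac MN\sum_{h=1}^Nu_h .$$
This point lies in $[0,1]^n$, obeys the branching constraints, and has weight at least $r$. We claim that it satisfies every $K$-cut $\pi x\le\pi_0$ at the node.

If $\pi y\le\pi_0$, the claim holds because $\hat y$ lies between $y$ and the feasible 0-1 point $y+\sum u_h$.

Otherwise $0<\pi y-\pi_0\le\pi(y-y')\le M/2$. Let $U=\{h\le N:\pi u_h\ge0\}$. The 0-1 point $y+\sum_{h\in U}u_h$ violates the cut, so it is infeasible. Hence $|U|\eta<2$, which gives $|U|/N<1/(2(KP+1))$. Integrality gives $\pi u_h\le-1$ for $h\notin U$. Therefore
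$$\frac1N\sum_{h=1}^N\pi u_h\le-1+(KP+1)\frac{|U|}N\le-\frac12,$$
and $\pi\hat y\le\pi_0$. This proves the claim.

Some point between $y'$ and $\hat y$ has weight exactly $r$. It satisfies all the cuts, and by hypothesis its loss is less than $\Gamma$. So the LP value at the node exceeds the integer optimum. ■

### 4.3 Simple lifted covers leave a large tree

**Proof of Theorem 3(a):** Assume Properties 1 and 3. Call an item a *core item* if it is not the break item and lies within $\delta J/n$ of a crossing point. Each side of each crossing point has $\Theta(\delta J)$ core items. By (3), the sum of $|\rho(a_i)|$ over the core is $O(\delta^2J^2/n)$. Fix $\delta<1$ so small that this sum is less than $\Gamma/2$.

Let $H=\lceil2/z_1\rceil$. Half of the core items on each side of $z_1$ serve as single additions and removals. We construct fine switches so that Lemma 15 applies with $m=\lceil cJ\rceil$, for a small $c>0$.

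Suppose $q\ge2$. By Lemma 7, $z_1/z_2$ is irrational for almost every $z$. Choose positive integers $j_1,j_2$ with $0<j_1z_1-j_2z_2<1/M$. A fine switch removes $j_1$ core items near $z_1$ and adds $j_2$ core items near $z_2$. The unused core items supply $\Omega(J)$ disjoint switches of this kind. For large $n$ they meet the requirements with $P=j_1+j_2$ and $\eta=(j_1z_1-j_2z_2)/2$. Only core items are changed, so every point considered in Lemma 15 has loss less than $\Gamma/2$.

Suppose $q=1$. Then $J=\sqrt n$ and $\Gamma\ge\gamma$. Put $\eta=7\sqrt{K/n}$ and $P=2$. There are two cases.

- If $\rho>0$ on $(0,z)$, a fine switch removes an item with weight in $[\eta,2\eta]$.
- If $\rho<0$ on $(0,z)$, a fine switch replaces an item with weight in $[z+\eta,z+2\eta]$ by one with weight in $[z-2\eta,z-\eta]$.

Either way there are at least $n\eta/2$ disjoint fine switches outside the core, each lowering the weight by between $\eta$ and $4\eta$. Since $n\eta/4\ge4(2K+1)/\eta$, there are enough of them when $m\le n\eta/4$. By (3), each contributes $O(\eta)$ to the first term of (4). Their total contribution is $O((m+M)\eta)$, which is less than $\gamma/2$ for small $c$. So Lemma 15 applies again. ■

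Together with Lemma 7, this completes the proof of Theorem 3.

## 5 Branching on cardinalities gives polynomial trees

Throughout this section we assume Properties 1 and 2. Once the number of selected items near a crossing point is fixed, their profit is determined to first order by their weight. The second-order term favors one large flip over several small ones. We will use this to show that, outside polynomially many exceptions, every point of a leaf is inferior to a 0-1 point.

### 5.1 The items can be handled in blocks

Let $B$ be a set of items. A point $x\in[0,1]^B$ is *matched* if some point of $\{0,1\}^B$ has no more weight and no less profit. A tree on the variables of $B$ *resolves* a set $X\subseteq[0,1]^B$ if every point of $X$ that obeys the constraints of some leaf is matched.

Suppose $B$ is partitioned into a bounded number of blocks, and the projection of $X$ on each block is resolved by a polynomial tree. Then $X$ is resolved by a polynomial tree, obtained by attaching a copy of each tree to every leaf of the previous one.

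Given a reference point, costs $\omega_i\ge0$, and a budget $G$, to *enumerate* a set of variables is to branch on them in a fixed order, stopping as soon as the flips so fixed cost more than $G$. Each leaf is either over budget or has all these variables fixed. By Lemmas 12 and 13, an enumeration has polynomial size in two situations:

- **(E1)** every cost is at least a constant fraction of $G$;
- **(E2)** $\omega_i=\mathrm{dist}(a_i,Y)$ with $|Y|\le2$, and $G=O(\theta)$.

### 5.2 Small flips can be merged

In the next lemma $w_0$ and $R$ may depend on $n$. The polynomial bound is uniform in both.

**Lemma 16** *Fix $A',c>0$. Let $B$ be the set of items within distance $R$ of $w_0$, and let $y\in\{0,1\}^B$. Suppose one of the following holds.*

*(i) $[w_0-R,w_0+R]\subset(0,1)$, and $y$ is 1 on one side of $w_0$ and 0 on the other. On this interval $|f''|\ge cR^{p-2}$, and $|f''|$ varies by a factor of at most $1.1$.*

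*(ii) $w_0=0$, $R\le1$, and on $(0,R]$ the function $|f''(w)|/w^{p-2}$ varies by a factor of at most $1.1$. Moreover $y=0$ if $f''>0$ there, and $y=1$ if $f''<0$ there.*

*Then $X=\{x:\sum_{i\in B}|a_i-w_0|\,|x_i-y_i|\le A'R\}$ is resolved by a polynomial tree that branches on cardinalities.*

**Proof:** If $R\le60\theta$, enumerate $B$ with budget $A'R$, using (E2). So assume $R>60\theta$.

*The reference point.* In case (ii) put $b=0$ and $\bar y=y$. In case (i), first branch until $\sum_{i\in B}x_i$ is fixed. Let $\bar y$ be the 0-1 point with this count that is 1 on one side of a threshold $b$ and 0 on the other, oriented like $y$. Choose $b\in[w_0-R,w_0+R]$ different from all weights.

Write $d_i=|a_i-b|$ and $t_i=|x_i-\bar y_i|$. We call $\sum d_it_i$ the *displacement* of $x$. In case (i), $x$ and $\bar y$ have the same count. So in both cases
$$\sum d_it_i=\sum|a_i-w_0|\,|x_i-y_i|-\sum|a_i-w_0|\,|\bar y_i-y_i|.$$
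For $x\in X$, it follows that both the displacement and the last sum are at most $A'R$. If $|b-w_0|>R/10$, Property 1 makes the last sum at least $nR^2/800>A'R$, and the node contains no point of $X$. So assume $|b-w_0|\le R/10$.

*The second-order term.* Put $\phi(w)=f(w)-f(b)-f'(b)(w-b)$. Relative to $\bar y$, the weight and the profit of $x$ change by
$$\sigma\sum d_it_i\qquad\text{and}\qquad \sigma f'(b)\sum d_it_i+\sum\phi(a_i)(x_i-\bar y_i), \tag{6}$$
where $\sigma=\pm1$ is fixed. This uses the fixed count in case (i), and $f(0)=0$ in case (ii).

Flips on one side of $b$, the *good* side, contribute positively to the last sum. Flips on the other side contribute negatively. In case (ii) all items are on the good side.

Write $|\phi|=d\,h(d)$ at distance $d$ on the good side, with $h(0)=0$. The hypotheses on $f''$ give $d\,|\phi'|/|\phi|\ge2/1.1>3/2$, so $h(d)/\sqrt d$ is increasing. They also give $h(d)=\Omega(d^{p-1})$. At distance $d\le R/2$ on the other side, $|\phi|\le1.1\,d\,h(d)$.

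*The tree.* Call an item *far* if $d_i\ge R/20$, and *near* otherwise. Use $\bar y$ as reference point and the $d_i$ as costs.

1. Enumerate the far items with budget $A'R$. This is polynomial by (E1), and leaves over budget miss $X$.
2. Branch on the near items of the good side in decreasing order of distance, until the first flip. Let $u$ be its distance, or 0 if there is none.
3. Enumerate the remaining items with budget $12\theta$. This is polynomial by (E2).

A leaf of step 3 that is within budget is a single 0-1 point. Let $x\in X$ lie in a leaf of step 3 that is over budget, and let $D$ be the displacement of its near items. Then $u+12\theta<D\le A'R$. The near items contribute at most $D\,h(u)$ to the last sum in (6).

*The matching point.* Put $k=\lceil2D/R\rceil=O(1)$. Starting from $\bar y$, make the following flips:

- the $O(1)$ far flips of $x$;
- $k$ *large* flips on the good side, chosen below;
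- one item from each pair of a tuner lying on the good side within $2\Delta$ of $b$;
- in case (i), as many of the nearest items on the other side as are needed to restore the count.

The last group has $n\Delta/5+O(1)$ members, so they lie within $\Delta$ of $b$. The last two groups together have displacement at most $\theta$. By Property 2, this displacement can be adjusted with precision $\xi$ throughout an interval of length $\Delta/2$. Let $\tau\in[0,\theta]$ be its midpoint.

By Property 1, we can choose $k-1$ large flips at distances within $\Delta/20$ of $(D-\tau)/k$, and the last so that their total is within $\Delta/20$ of $D-\tau$. There are many candidates for each, so we can avoid items already flipped. All $k$ distances lie between $v=D/k-2\theta$ and $0.9R$.

We have $v-u\ge10\theta$. For $k=1$ this follows from $D>u+12\theta$. For $k\ge2$ it follows from $D/k\ge R/4$, $u<R/20$, and $R>60\theta$.

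Now set the tuner so that the last three groups have displacement $D'$ with $-\xi\le\sigma(D'-D)\le0$. The new point weighs no more than $x$. These three groups contribute at least $(D-2\theta)h(v)-1.1\,\theta h(v)\ge(D-4\theta)h(v)$ to the last sum in (6). On the other hand, since $D\ge v$,
$$D\,h(u)\le D\,h(v)\sqrt{u/v}\le D\,h(v)\Big(1-\frac{v-u}{2v}\Big)\le(D-5\theta)h(v).$$
So the second-order term gains at least $\theta h(v)=\Omega(n^{-p})$, while the first-order term loses $O(\xi)$. Hence $x$ is matched. ■

### 5.3 The lightest items can always be resolved

Case (ii) of Lemma 16 has a sign condition. When it fails, many small flips are better than one large flip. The lightest items then form a smaller knapsack problem with a break item of its own.

**Lemma 17** *Let $R>0$ be a sufficiently small constant, let $B=\{i:a_i\le R\}$, and let $y$ be constant on $B$. For every constant $A'$, the set $X=\{x:\sum_{i\in B}a_i|x_i-y_i|\le A'\}$ is resolved by a polynomial tree that branches on cardinalities.*

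**Proof:** Choose $R$ so that $|f''(w)|/w^{p-2}$ varies by a factor of at most $1.01$ on $(0,R]$. We may assume that the sign condition of Lemma 16(ii) fails.

Describe $x$ by $t_i=|x_i-y_i|$. Put $D=\sum a_it_i$ and $h(w)=|f(w)-f'(0)w|/w$. Relative to $y$, the weight changes by $\sigma D$ and the profit by $\sigma f'(0)D-\sum a_ih(a_i)t_i$. For $b\ge0$, let $t^b$ indicate the items with $a_i\le b$, and define
$$E_b(t)=\sum_{i\in B}\mathrm{dist}(a_i,\{0,b\})\,|t_i-t^b_i|.$$
Given a point $t$ of $X$, let $\zeta\ge0$ be least such that $\sum_{a_i\le\zeta}a_i\ge D$. Property 1 gives $\zeta=O(n^{-1/2})$.

*Step 1. If $t$ is not matched, then $E_\zeta(t)=O(\zeta+\theta)$.*

If $\zeta\le30\Delta$, then $E_\zeta(t)\le2\sum_{a_i\le\zeta}a_i=O(\theta)$. So assume $\zeta>30\Delta$. Up to a term that depends only on $\zeta$ and the weights,
$$\sum a_ih(a_i)t_i=h(\zeta)\sum a_it_i+\sum a_i|h(a_i)-h(\zeta)|\,|t_i-t_i^\zeta|. \tag{7}$$
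Since $h(w)/\sqrt w$ is increasing,
$$w|h(w)-h(\zeta)|\ge\tfrac14h(\zeta)\,\mathrm{dist}(w,\{0,\zeta\}).$$
For $w\le2\zeta$ the reverse inequality holds with another constant, because $h'=O(h(\zeta)/\zeta)$ there.

We build a 0-1 point $t'$ from $t^\zeta$. In a cell contained in $[\zeta-2\Delta,\zeta]$, keep only one item from each pair of the tuner. Replace the dropped items by equally many of the next items above $\zeta$. There are at most $2n\Delta$ of these, and they lie within $4\Delta$ of $\zeta$. The total weight now lies in $[D,D+\zeta+12\theta]$. It can be tuned throughout an interval of length $\Delta/2$, whose midpoint we write as $D+\tau$.

By Property 1, the weights in $[0,\zeta/2]$ have total at least $n\zeta^2/32\ge\zeta+12\theta$. Their subset sums have gaps of at most $\Delta/20$, since one can pass from the empty set to the full set by adding the lightest item or replacing an item by the next heavier one. Drop a subset of them whose weight is within $\Delta/20$ of $\tau$. Then set the tuner so that the total $D'$ satisfies $-\xi\le\sigma(D'-D)\le0$.

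The resulting point has $E_\zeta(t')=O(\zeta+\theta)$. If $E_\zeta(t)$ exceeds a large multiple of $\zeta+\theta$, then (7) shows that $t'$ is more profitable than $t$ by at least $\zeta h(\zeta)-O(\xi)>0$. So $t$ is matched.

*Step 2. Suppose $N=\sum t_i$ is an integer, and let $b$ be the $N$th smallest weight, or 0 if $N=0$. If $t$ is not matched, then $E_b(t)=O(b+\theta)$.*

By Step 1, $E_\zeta(t)\le E=C(\zeta+\theta)$ for a constant $C\ge1$. Put $\ell=\sqrt{E/n}\ge\Delta$. At most $6n\ell$ items lie within $\ell$ of $\{0,\zeta\}$, so
$$\sum|t_i-t^\zeta_i|\le6n\ell+E/\ell=7n\ell .$$
Thus $t^b$ and $t^\zeta$ differ on at most $7n\ell$ items, and Property 1 gives $|b-\zeta|\le14\ell$. The triangle inequality now gives $E_b(t)\le E+2(14\ell)(7n\ell)=197E$. Finally, $n\theta\to\infty$ implies $\ell=o(\zeta+\theta)$, so $\zeta+\theta\le2(b+\theta)$.

*Step 3. The tree.*

Branch until $N$ is fixed. This determines $b$, and $b=O(n^{-1/2})$ at every node that meets $X$. By Step 2, it remains to resolve the points with $E_b(t)=O(b+\theta)$. If $b\le\theta$, enumerate using (E2).

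Otherwise these points have $E_b(t)=O(b)$. Fix a small constant $\kappa>0$, and split $B$ into the items in $[0,\kappa b]$, the items in $[b-\kappa b,b+\kappa b]$, and the rest. Take as reference the point described by $t^b$. On the first block it equals $1-y$, so Lemma 16(ii) now applies. Lemma 16(i) applies to the second block if $\kappa$ is small. The third block is enumerated using (E1). ■

**Proof of Theorem 4:** Let $X$ be the set of points of the LP relaxation whose value exceeds the integer optimum. They have loss less than $\Gamma\le\lambda$. By (3) and (4), they satisfy $\sum_i\mathrm{dist}(a_i,Z)|x_i-x_i^0|=O(1)$.

Fix a small constant $R$. For each point of $Z$, form a block from the items within distance $R$ of it. Put the remaining items in one more block. Since $z$ is regular, $f''(z_k)\ne0$, so Lemma 16(i) resolves the projection of $X$ on the block at $z_k$. Lemma 17 handles the block at 0. The last block is enumerated using (E1).

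Hence a polynomial tree resolves $X$. No point of $X$ can be matched, since the matching point would be feasible and better than optimal. So no leaf contains a point of $X$, and the tree solves (1). ■

## 6 One cut suffices for concave profits

**Proof of Theorem 5:** Here $g$ is decreasing, so $x^0$ selects the items lighter than $z$. Thus $e=z-s$, which lies in $(0,z)$ almost surely. Let $Q=\{i:a_i\le z\}$.

We first check (2). Suppose a feasible 0-1 point selects $j$ items outside $Q$. The items of $Q$ that it omits have total weight at least $e+jz$. Let $k$ of them have weight at least $e$. If $k>j$, then (2) holds. Otherwise the other omitted items weigh at least $e+(j-k)z\ge(j-k+1)e$, and (2) holds again.

Next we bound the LP value. Put
$$\mu=\frac{f(z)-f(e)}{z-e},\qquad \nu=\frac{f(e)}e-\mu,\qquad \psi(w)=\mu w+\nu\min(w,e).$$
Both $\mu$ and $\nu$ are nonnegative, and $\psi$ agrees with $f$ on $Y=\{0,e,z\}$. By strict concavity, $f\ge\psi$ on $[0,z]$, $f\le\psi$ on $[z,1]$, and $|f-\psi|\ge c\,\mathrm{dist}(\cdot,Y)$ for some $c>0$. Adding $\mu$ times the knapsack constraint to $\nu$ times (2) gives
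$$\sum_{i\in Q}\psi(a_i)(1-x_i)-\sum_{i\notin Q}\psi(a_i)x_i\ge f(e).$$
Let $y$ be the indicator of $Q$. Every point of the strengthened relaxation then satisfies
$$\sum_if(a_i)x_i\le\sum_{i\in Q}f(a_i)-f(e)-c\sum_i\mathrm{dist}(a_i,Y)\,|x_i-y_i|. \tag{8}$$

Work under $\Pr_z$ and condition on $s$, which fixes $Y$. Constants may depend on $s$, for the same reason that they may depend on $z$. For a large constant $T$, with probability close to 1 some item has weight in $[e,e+T/n]$. Removing it from $Q$ gives a feasible point of value $\sum_{i\in Q}f(a_i)-f(e)-O(1/n)$.

By (8), the flips from $y$ fixed at any internal node of best-bound search then have total distance $O(1/n)$ from $Y$. With $G=O(1/n)$ and $\ell=1/n$, the expression (5) has bounded expectation, because $a_2,\dots,a_n$ are independent and uniform. By Markov's inequality, the number of such sets of flips is bounded with probability close to 1. Lemmas 6 and 12 finish the proof. ■

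## 7 Conclusions

For nonlinear analytic profit curves through the origin, the question of Hunsaker and Tovey has a two-part answer. Their finding about simple lifted covers is not special to Chvátal's instances. These cuts leave a superpolynomial tree for every admissible $f$, and when $q'=q$ they change its logarithm by at most a constant factor. Their broader suggestion, that cuts tend to leave the tree very large, fails here. For increasing, strictly concave profits, one rounding cut reduces the tree from $2^{\Theta(\sqrt n)}$ nodes to $O(n)$. For every admissible $f$, a change of branching rule makes it polynomial.

Several questions remain. Our bounds do not meet when $q'<q$, where the exponent should depend on the arithmetic of the linear relations among the crossing points. Our proofs use the randomness of the capacity, so they do not cover a prescribed value such as $\beta=1/2$. We also do not know whether polynomially many rounding cuts can replace cardinality branching for every admissible $f$.
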